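# Moving Big Data to the Cloud, Revisited: Short Proofs of the Competitive Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang *et al.* gave two online algorithms for uploading geo-dispersed data to a cloud: online lazy migration (OLM) and randomized fixed horizon control (RFHC). We prove both of their competitive guarantees in a few lines each, with no lemmas and no triangle inequality. OLM, with parameters $\beta_1,\beta_2>0$, is $\epsilon(1+\beta_1)$-competitive, where $\epsilon$ bounds the ratio between the non-migration costs of any two decisions in a slot. This implies the original ratio $\epsilon(1+\max\{\beta_1,1/\beta_2\})$ and holds in every slot separately. RFHC, with $l$ slots of exact lookahead, is $(1+\frac{1}{l+1}\frac{\kappa}{\lambda})$-competitive against an oblivious adversary. Here $\kappa$ is the largest migration cost and $\lambda>0$ the smallest slot cost, both per unit of historical data. When prices may vary over time (and $\epsilon>1$ for OLM), neither ratio can be improved for its algorithm.**

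***Index Terms*—Cloud Computing, Data Migration, Online Algorithms, Competitive Analysis**

## I. Introduction

A cloud application that collects data at many sites must repeatedly choose a data center in which to process them. The cheapest choice changes over time, and following it means paying to move the data already stored. Zhang *et al.* [1] modeled this trade-off and designed two online algorithms for it. Their main results are the competitive ratios of OLM [1, Theorem 2] and of RFHC [1, Theorem 4].

The original proofs go through three lemmas. For OLM, time is divided at the migrations, and migration costs are amortized over the resulting intervals. For RFHC, each time frame is compared with a strategy that first travels to the previous location of the offline optimum and then follows it. We show that neither construction is needed. The algorithms and the assumptions of [1] suffice for the following results.

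▷ Every migration of OLM is paid for within its own slot. With $\epsilon$ the largest ratio between two non-migration costs in a slot, this gives the ratio $\epsilon(1+\beta_1)$ for all $\beta_1,\beta_2>0$ (Theorem 1). It equals the bound of [1] when $\beta_1\beta_2\ge1$ and is strictly smaller otherwise.

▷ In each frame of RFHC, the offline decisions are themselves a feasible plan, and only their first migration is priced differently. For exact lookahead and an input fixed in advance, this gives the ratio $1+\frac{1}{l+1}\frac{\kappa}{\lambda}$ of [1] (Theorem 2). The triangle inequality assumed there is not needed.

▷ Two small examples with time-varying prices show that the first ratio is tight for OLM when $\epsilon>1$, and that the second is tight for RFHC (Theorem 3). The upper bounds do not depend on these examples.

Sec. II reviews earlier work and Sec. III states the problem. Sec. IV contains the two proofs, Sec. V the examples, and Sec. VI closing remarks.

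## II. Related Work

The closest work is [1], from which we take the model, both algorithms and the parameters $\epsilon,\kappa,\lambda$. The two inequalities in our OLM proof also appear there. Our observation is that the test involving $\beta_1$, which [1] applies to the final migration only, covers every migration. We know of no earlier simplification of the proofs in [1], whose running-time bounds we do not revisit.

Lin *et al.* [2] introduced averaging fixed horizon control for geographical load balancing. Comparing each window with the offline solution and then averaging over the window offsets is their idea. RFHC adapts it to discrete decisions, and our proof of Theorem 2 is a pared-down form of it. Wang *et al.* [3] study windowed control for service placement, and their analysis of the window size also allows for a worst-case migration in each window. We claim no novelty for these devices.

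Lin, Goel and Wierman [4] obtain a ratio $1+O(1/w)$ for non-convex costs with a prediction window of length $w$. They use a different, synchronized algorithm, and assume a growth condition and an approximate triangle inequality. Zhang, Jiang, Lu and Yang [5] give short analyses of greedy algorithms without lookahead, also under growth conditions. Our proofs invoke no result from any of these papers.

## III. The Data Migration Problem

### A. System Model

We recall the model of [1]. In slot $t\in[1,T]$, site $d$ produces $F_d(t)$ bytes. A *decision* $z$ consists of an aggregation data center $k(z)\in\{1,\dots,K\}$ and a routing. The routing sends a fraction $x_{dgi}\ge0$ of the data of site $d$ through gateway $g$ to data center $i$, and from there to $k(z)$. The decision is feasible if

$$\sum_{g,i}x_{dgi}=1\quad\forall d,\qquad \sum_d F_d(t)\,x_{dgi}\le\tau U_{gi}\quad\forall g,i,$$

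where $\tau$ is the slot length and $U_{gi}$ the capacity of link $(g,i)$. The set $\mathcal Z_t$ of feasible decisions is assumed nonempty. It does not depend on earlier decisions, and it places no restriction on $k(z)$.

The historical data needed in slot $t$ have volume $H_t=\sum_{\nu<t}\alpha_\nu\sum_dF_d(\nu)$, for given weights $\alpha_\nu\in[0,1]$ that decrease with the age of the data. This volume is determined by the input alone.

### B. Costs and Parameters

The *non-migration cost* of a decision is

$$S_t(z)=\sum_{d,g,i}F_d(t)\,x_{dgi}\big(f_{gi}+L\,\Delta_{dgi\,k(z)}\big)+\Psi_{k(z)}\Big(H_t+\sum_dF_d(t)\Big).$$

Here $f_{gi}$ is the bandwidth price, $\Delta_{dgik}$ the path delay, $L$ the weight given to delay, and $\Psi_k$ the storage and computation charge. All costs are nonnegative, and prices and delays may vary with $t$.

The *migration cost* $M_t(z',z)$ of taking $z$ after $z'$ is $\phi_{k(z')k(z)}(H_t)$ if $k(z')\ne k(z)$, and zero otherwise. Nothing is stored before the first slot, so $M_1=0$. The total cost of slot $t$ is

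$$\mathbb C_t(z',z)=S_t(z)+M_t(z',z).$$

Fix an input and an optimal offline schedule $z_1^*,\dots,z_T^*$. Write $\mathbb C^*_t=\mathbb C_t(z^*_{t-1},z^*_t)$ and $C_{OPT}=\sum_t\mathbb C_t^*$. As in [1], an algorithm is *$c$-competitive* if its expected cost on every input is at most $c\cdot C_{OPT}$. The input is fixed before any random choice is made, that is, the adversary is oblivious [6].

The three parameters of [1] are the best constants for which, in every slot and for all feasible decisions,

$$S_t(z)\le\epsilon\,S_t(\tilde z),\tag{1}$$

$$M_t(z',z)\le\kappa H_t,\qquad \mathbb C_t(z',z)\ge\lambda H_t.\tag{2}$$

We assume $\epsilon<\infty$ for OLM, and $\kappa<\infty$ and $\lambda>0$ for RFHC. Otherwise the corresponding guarantee says nothing.

## IV. Two Online Algorithms

### A. The Online Lazy Migration (OLM) Algorithm

OLM applies two tests. The first, governed by $\beta_2$, decides when a move may be considered. The second, governed by $\beta_1$, decides which moves are affordable. Alg. 1 restates [1, Algorithm 2] in our notation, with $\hat t$ the slot of the latest move.

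**Algorithm 1** OLM

1. Choose $z_1\in\mathcal Z_1$ minimizing $S_1$, and set $\hat t=1$.
2. For $t=2,\dots,T$, perform step 3 if $\beta_2M_{\hat t}(z_{\hat t-1},z_{\hat t})\le\sum_{\nu=\hat t}^{t-1}S_\nu(z_\nu)$, and step 4 otherwise.
3. Choose $z_t\in\mathcal Z_t$ minimizing $S_t(z)$ subject to $M_t(z_{t-1},z)\le\beta_1S_t(z)$. If $k(z_t)\neq k(z_{t-1})$, set $\hat t=t$.
4. Choose $z_t\in\mathcal Z_t$ minimizing $S_t(z)$ subject to $k(z)=k(z_{t-1})$.

**Theorem 1.** *Let $\beta_1,\beta_2>0$ and assume (1). In every slot $t$, OLM pays at most $\epsilon(1+\beta_1)\,\mathbb C_t^*$. Hence OLM is $\epsilon(1+\beta_1)$-competitive, and in particular $\epsilon(1+\max\{\beta_1,1/\beta_2\})$-competitive.*

*Proof:* Every slot satisfies $M_t(z_{t-1},z_t)\le\beta_1S_t(z_t)$, because step 3 requires it and steps 1 and 4 migrate nothing. By (1),

$$\mathbb C_t(z_{t-1},z_t)\le(1+\beta_1)S_t(z_t)\le\epsilon(1+\beta_1)S_t(z_t^*)\le\epsilon(1+\beta_1)\,\mathbb C_t^*.$$

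Sum over $t$. □

The proof never looks at the test in step 2, on which the amortization in [1, Lemma 1] rests. The guarantee therefore survives if that test is replaced by any other rule. For the values $\epsilon=1.7$ and $\beta_1=0.5$ used in [1], the ratio $2.55$ holds for every $\beta_2>0$.

### B. The Randomized Fixed Horizon Control (RFHC) Algorithm

RFHC cuts time into frames at a random offset and plans each frame optimally. As in [1], the inputs of the current slot and the next $l\ge0$ slots are known exactly. Alg. 2 restates [1, Algorithm 3]. The last frame ends at $T$, where the objective ends.

**Algorithm 2** RFHC

1. Draw $p$ uniformly from $\{1,\dots,l+1\}$.
2. Divide $[1,T]$ into frames by cutting just before each slot of $B_p=\{a\in[2,T]:a\equiv p \pmod{l+1}\}$.
3. At the start of each frame $[a,b]$, with $z_{a-1}$ already fixed, choose feasible $z_a,\dots,z_b$ minimizing $\sum_{t=a}^b\mathbb C_t(z_{t-1},z_t)$.

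**Theorem 2.** *Assume (2) and exact lookahead of $l\ge0$ slots. Then RFHC is $\big(1+\frac1{l+1}\frac\kappa\lambda\big)$-competitive against an oblivious adversary.*

*Proof:* In a frame $[a,b]$, step 3 could choose $z_a^*,\dots,z_b^*$. These decisions would cost what they cost offline, except that the migration in slot $a$ would be $M_a(z_{a-1},z_a^*)$. That term is zero if $a=1$. Otherwise $a\in B_p$, and by (2) the term is at most $\kappa H_a\le\frac\kappa\lambda\mathbb C_a^*$. Step 3 does at least as well as this choice, so summing over the frames gives

$$C_{RFHC}\le C_{OPT}+\frac\kappa\lambda\sum_{a\in B_p}\mathbb C_a^*.$$

Each slot lies in $B_p$ with probability at most $\frac1{l+1}$, and $\mathbb C_a^*$ does not depend on $p$. The last sum therefore has expectation at most $\frac{1}{l+1}C_{OPT}$. □

The comparison strategy in [1, Lemma 3] moves twice at the start of a frame, first to $k(z^*_{a-1})$ and then to $k(z^*_a)$. It needs the triangle inequality to merge these into one legal move. Going straight to $k(z_a^*)$ removes both the detour and that hypothesis. It also charges the only extra cost to a single offline slot, so no ratio of sums has to be estimated.

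## V. Worst-Case Performance

We now check that the short proofs lose nothing in the worst case.

The examples have one site, one gateway, and free links with zero delay and ample capacity. One unit of data arrives per slot, and only the previous slot's data are retained, so $H_t=1$ for $t\ge2$. Thus $S_t(z)$ is simply the current price of data center $k(z)$. Prices vary over time, as in the spot-price experiments of [1]. Every move costs the same amount $m$, so the triangle inequality holds.

**Theorem 3.** *Suppose prices may vary over time.*

*(i) For all $\epsilon>1$ and $\beta_1,\beta_2>0$, there are inputs with parameter $\epsilon$ on which the ratio of OLM is arbitrarily close to $\epsilon(1+\beta_1)$.*

*(ii) For all $l\ge0$ and $\kappa,\lambda>0$, there are inputs with parameters $\kappa,\lambda$ on which the ratio of RFHC is arbitrarily close to $1+\frac1{l+1}\frac\kappa\lambda$.*

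*Proof:* (i) Take $K=3$, $T=2$, $\delta>0$, $1<b<\epsilon$ and $m=\beta_1b$. The prices are $(\delta,\epsilon\delta,\epsilon\delta)$ in slot 1 and $(\epsilon,b,1)$ in slot 2.

OLM starts at center 1. Since $M_1=0$, it performs step 3 in slot 2. Center 3 is excluded because $m>\beta_1$, while center 2 is admissible and cheaper than center 1. Hence OLM pays $\delta+(1+\beta_1)b$. Staying at center 3 throughout costs $\epsilon\delta+1$. Let $\delta\to0$ and $b\to\epsilon$.

(ii) Take $K=2$, $T>l+1$, $m=\kappa$ and $0<\gamma<\kappa/(l+1)$. The prices are $(\lambda,\lambda+\gamma)$ in the first $l+1$ slots and $(\lambda+\gamma,\lambda)$ afterwards.

For every $p$, the first frame lies in $[1,l+1]$, so RFHC spends it at center 1. In any later frame, leaving center 1 costs at least $\kappa$ and saves at most $(l+1)\gamma<\kappa$. Hence RFHC never moves, and it pays $\lambda T+\gamma(T-l-1)$. Staying at center 2 throughout costs $\lambda T+\gamma(l+1)$. Let $T\to\infty$ and then $\gamma\to\kappa/(l+1)$. □

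## VI. Concluding Remarks

Both competitive guarantees of [1] follow from direct comparison with the offline schedule, one slot at a time for OLM and one frame at a time for RFHC. Theorem 3 concerns these two algorithms only, and is not a lower bound for online algorithms in general. It does show that, under varying prices, no choice of $\beta_2$ improves the worst-case ratio of OLM as a function of $\epsilon>1$. Explaining the practical value of waiting between migrations will take a finer measure of performance.
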